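# The Exact Small Phase Condition for Static Lossless Interconnections is Pairwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact small phase condition for a fixed static lossless interconnection of any number of MIMO LTI systems. The condition is pairwise. Two components can be transformer-linked, which bounds the differences of their phases by $\pi$, and gyrator-linked, which bounds the sums by $\pi$. One generic matrix inversion reveals all the links. For symmetric rational components of full normal rank in a connected interconnection, we prove that no constant real congruences of the components create a natural frequency in the open right half plane if and only if, up to a common sign, the components are minimum-phase sectorial and satisfy the pairwise condition. Pairwise inequalities also characterize robust stability for minimum-phase components with open, continuous phase bounds, whether symmetric or not. In the asymmetric case, one component that is gyrator-linked to itself forces every component of a connected network to be passive. The condition certifies some networks that no block diagonal quadratic multiplier can certify.

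*Keywords:* Small phase theorem; Network stability; Symmetric systems; Lossless interconnections; Structured uncertainty.

## 1 Introduction

The phases of matrices and of multi-input multi-output (MIMO) linear time-invariant (LTI) systems [2, 3] lead to a small phase theorem: a loop of two stable sectorial systems is stable if the sums of their phases stay in $(-\pi,\pi)$. Yang, Chen and Qiu [1] proved a converse for symmetric systems. Their argument rests on the fact that a real congruence diagonalizes a complex symmetric sectorial matrix.

Most applications involve many systems rather than two. Phase conditions have been developed for multi-agent networks [4], power grids [5], connections of $n$-ports [6] and nested block diagrams [7], mainly as sufficient conditions. For block diagonal phase-bounded uncertainty, upper and lower bounds on the stability margin are given in [8]. Exact results are known for a loop of two systems [1, 9], for one real perturbation of a symmetric matrix [10], and for cyclic interconnections under certain uncertainties described by scaled relative graphs [11]. One might expect little for many blocks, since the scaling test for gain-bounded uncertainty already ceases to be exact beyond three full blocks [12].

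In this paper we give an exact answer for every static lossless interconnection. This class contains the feedback loop, diffusive coupling over a graph, and all networks of wires, ideal transformers and gyrators. It is the class of Dirac structures used in port-Hamiltonian modelling [13]. The interconnection is fixed, and the number and the sizes of the components are arbitrary.

We show that the interconnection matters only through two relations between components, which we call transformer links and gyrator links. The exact condition has the form

$$|\phi-\phi'|\le\pi\ \text{ across a transformer link},\qquad |\phi+\phi'|\le\pi\ \text{ across a gyrator link}.$$

For symmetric components of full normal rank in a connected interconnection, constant real congruences already make this condition necessary for excluding natural frequencies in the open right half plane. They also force the components to be sectorial, so sectoriality need not be assumed (Theorem 2). In a connected interconnection every two components are linked, however far apart they are. Phase conditions between neighbours therefore cannot replace the global one when gains are unrestricted. All our necessity statements concern unrestricted gains. For fixed gains the conditions are only sufficient.

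Besides the real congruence of [1], the proofs use Brune's angle inequality [14]. Congruences were used as uncertainties for a single loop in [9]. Reducing a polynomial to an edge of its Newton polytope is a standard device in the study of coamoebae [15], and the pivoting in Lemma 6 is familiar from the theory of delta-matroids [16].

Section 2 defines the links and proves the matrix theorem. Section 3 treats symmetric systems, Section 4 treats asymmetric systems, and Section 5 concludes.

We write $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $\mathbb C_+$ for the open right half plane. The conjugate, transpose and conjugate transpose are $\overline{(\cdot)}$, $(\cdot)^T$ and $(\cdot)^H$. The stable proper real rational matrices form $\mathcal{RH}_\infty$. For a set $B$ of indices, $z^B=\prod_{c\in B}z_c$. The submatrix of $J$ with rows $P$ and columns $Q$ is $J_{P,Q}$, and $J_P=J_{P,P}$.

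## 2 Matrix Phases and Lossless Interconnections

### 2.1 Phases of Matrices

A matrix $C\in\mathbb C^{m\times m}$ is sectorial if $x^HCx\ne0$ for all $x\neq0$. It then has a decomposition $C=T^H\mathrm{diag}(e^{j\phi_1},\dots,e^{j\phi_m})T$ with $T$ nonsingular and

$$\overline\phi(C)=\phi_1\ge\dots\ge\phi_m=\underline\phi(C)>\overline\phi(C)-\pi .$$

The phases $\phi_i$ are unique up to a common multiple of $2\pi$. Along a continuous family of matrices we choose them continuously. We use three known results.

**Lemma 1** ([1]). *If $C$ is sectorial and $C=C^T$, then $T$ can be taken real.*

**Lemma 2** ([2]). *If $C$ is sectorial and $X\in\mathbb C^{m\times r}$ has rank $r$, then $X^HCX$ is sectorial and $\phi_i(C)\ge\phi_i(X^HCX)\ge\phi_{i+m-r}(C)$ for $1\le i\le r$.*

**Lemma 3** (Brune [14]). *Let $f\not\equiv0$ be rational, analytic with $\mathrm{Re}\,f\ge0$ on $\mathbb C_+$, and real on $(0,\infty)$. Then $f(\lambda)\ne0$ and $|\arg f(\lambda)|\le|\arg\lambda|$ on $\mathbb C_+$.*

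### 2.2 Lossless Interconnections and Their Links

Consider $N$ components. Component $k$ has $m_k$ ports, each with one scalar input and one scalar output. Let $n=\sum_km_k$, and stack the inputs in $u$ and the outputs in $y$. A *lossless interconnection* is a constraint

$$Eu+Fy=0,\qquad \mathrm{rank}\,[E\ \ F]=n,\qquad EF^H+FE^H=0, \tag{1}$$

with constant $n\times n$ matrices $E,F$. They are real in all our theorems, but complex ones occur in the proofs. The solutions of (1) are the pairs $(F^Hv,E^Hv)$. They form an $n$-dimensional space on which $\mathrm{Re}\,u^Hy=0$, and every such space arises in this way.

For $Z\in\mathbb C^{n\times n}$ define

$$p(Z)=\det(E+FZ),\qquad Y(Z)=(E+FZ)^{-1}F .$$

Thus $p(Z)=0$ means that (1) has a nonzero solution with $y=Zu$. Otherwise, $u=Y(Z)d$ solves (1) together with $y=Zu-d$. If $Z+Z^H$ is definite, then $\mathrm{Re}\,u^Hy=0$ gives $p(Z)\ne0$ and

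$$Y+Y^H=Y^H(Z+Z^H)Y. \tag{2}$$

Moreover, (1) gives $Y(Z)^H=-Y(-Z^H)$. Hence the odd and even parts

$$S(Z)=\tfrac12\big(Y(Z)-Y(-Z)\big),\qquad A(Z)=\tfrac12\big(Y(Z)+Y(-Z)\big)$$

are the Hermitian and skew-Hermitian parts of $Y(Z)$ whenever $Z$ is Hermitian.

Let $\mathcal T_{\mathbb F}$ be the set of nonsingular block diagonal matrices over $\mathbb F$ with block sizes $m_1,\dots,m_N$. Let $\mathcal P_{\mathbb F}$ be its subset of positive definite matrices.

**Definition.** Components $k$ and $l$, possibly equal, are *transformer-linked* over $\mathbb F$ if the block $S_{kl}$ is not identically zero on $\mathcal P_{\mathbb F}$. They are *gyrator-linked* over $\mathbb F$ if $A_{kl}$ is not identically zero on $\mathcal P_{\mathbb F}$. They are *linked* if either holds, that is, if $Y_{kl}\not\equiv0$. The interconnection is *connected* if $N\ge2$ and any two distinct components are linked.

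Both relations are symmetric. Since $Y$ is rational, the zero blocks of $S(Z)$ and $A(Z)$ at one generic $Z\in\mathcal P_{\mathbb F}$ determine all the links. Lemma 6 will explain the names.

**Lemma 4.** *Being equal or linked is an equivalence relation. The solution space of (1) is the product of lossless interconnections on the equivalence classes, with the same links. In particular, for $N\ge2$, the interconnection is connected if and only if its solution space is not a product over a nontrivial partition of the components.*

*Proof.* Suppose $Y_{kl}\equiv0$. Differentiating with respect to the $i$th block of $Z$ in the direction $vv^H$ gives $Y_{ki}vv^HY_{il}\equiv0$ for all $v\in\mathbb F^{m_i}$. Hence $Y_{ki}\equiv0$ or $Y_{il}\equiv0$, which proves transitivity. The solutions of (1) are the pairs $(Y(I)d,\,Y(I)d-d)$, and $Y(I)$ is block diagonal along the classes. So the solution space is a product. Conversely, for any product, $Y(Z)$ is block diagonal and its blocks are the corresponding matrices of the factors. ∎

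**Example 1** (Feedback and diffusive coupling). Split the components into two groups, coupled by $u'=-\Gamma y''$ and $u''=\Gamma^Ty'$ with $\Gamma$ real. Then

$$u'=(I+\Gamma Z''\Gamma^TZ')^{-1}(\Gamma Z''\Gamma^Td'+\Gamma d''),$$

and a similar formula holds for $u''$. The blocks of $Y$ within a group are odd, and those between the groups are even. So there are only transformer links within a group, and only gyrator links between the groups. The feedback loop is the case $N=2$, $\Gamma=I$. Diffusive coupling of agents and edge controllers is the case where $\Gamma$ is an incidence matrix tensored with $I$. It is connected whenever the graph is connected and has an edge.

**Example 2** (Kirchhoff networks). Let the constraint be $u\in\mathrm{range}\,X$, $X^Ty=0$, with $X$ real of full column rank. Then $Y=X(X^TZX)^{-1}X^T$ is odd, so there are no gyrator links. If the components sit on the edges of a 2-connected graph, then any two of them are transformer-linked, because the cycle space of such a graph does not split.

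For $T\in\mathcal T_{\mathbb F}$, the matrices $E_T=ET^{-1}$ and $F_T=FT^H$ define another lossless interconnection, with

$$p_T(Z)\det T=p(T^HZT),\qquad Y_T(Z)=T\,Y(T^HZT)\,T^H. \tag{3}$$

The second formula holds for $S$ and $A$ as well.

### 2.3 A Matrix Small Phase Theorem for Lossless Interconnections

Assign an angle $\theta_a\in\mathbb R$ to each port $a$. Let $\Psi_{\mathbb F}(\theta)$ be the largest of the following numbers, or $0$ if there are none:

- $|\theta_a-\theta_b|$, where $a,b$ belong to distinct components that are transformer-linked over $\mathbb F$;
- $|\theta_a+\theta_b|$, where $a,b$ belong to components, possibly the same one, that are gyrator-linked over $\mathbb F$. For $\mathbb F=\mathbb R$ we require $a\ne b$.

Define

$$\mathcal Z_{\mathbb F}(\theta)=\{T^H\mathrm{diag}(e^{j\theta_1},\dots,e^{j\theta_n})T:\ T\in\mathcal T_{\mathbb F}\}.$$

A block diagonal matrix with sectorial blocks and phases $\theta$ lies in $\mathcal Z_{\mathbb C}(\theta)$. If it is symmetric, it lies in $\mathcal Z_{\mathbb R}(\theta)$ by Lemma 1.

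**Theorem 1.** *Let $(E,F)$ be a real lossless interconnection.*

*(i) Suppose $\Psi_{\mathbb F}(\theta)<\pi$ and the angles within each component differ by less than $\pi$. Then $p(Z)\neq0$ for all $Z\in\mathcal Z_{\mathbb F}(\theta)$.*

*(ii) Let $\theta:[0,1]\to\mathbb R^n$ be continuous, with $\theta(0)=0$ and $\Psi_{\mathbb F}(\theta(1))>\pi$. Then $p(Z)=0$ for some $\tau\in(0,1)$ and some $Z\in\mathcal Z_{\mathbb F}(\theta(\tau))$.*

The proof needs three lemmas on *scalar* interconnections, in which each port is a component of its own and $Z=\mathrm{diag}(z)$. Here $E$ and $F$ may be complex.

To *invert* port $a$ is to exchange the $a$th columns of $E$ and $F$ and to replace $z_a$ by $1/z_a$. The result is lossless. Direct calculation gives $p'=p/z_a$ and, for $b,c\ne a$,

$$Y'_{ab}=z_aY_{ab},\qquad Y'_{ba}=-z_aY_{ba},\qquad Y'_{aa}=z_a-z_a^2Y_{aa},\qquad Y'_{bc}=Y_{bc}.$$

So inversion exchanges the two kinds of link between $a$ and each $b\ne a$. It preserves a gyrator link from $a$ to itself and all links not involving $a$. Since it also changes the sign of $\theta_a$, the statements of Lemmas 5 and 7 below are invariant under inversion.

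The polynomial $p$ is nonzero and affine in each variable. Its coefficient of $z^B$ is the determinant of the matrix that takes its columns in $B$ from $F$ and the others from $E$. Hence $F$ is nonsingular after suitable inversions. Then $J=F^{-1}E$ is skew-Hermitian, $Y=(J+Z)^{-1}$, and $p$ is a constant multiple of $\det(J+Z)$. We call $J$ a *hybrid form*.

**Lemma 5.** *In a scalar interconnection, suppose $|\theta_a-\theta_b|<\pi$ for all transformer-linked $a,b$, and $|\theta_a+\theta_b|<\pi$ for all gyrator-linked $a,b$, including $a=b$. Then $p(z)\ne0$ whenever $z_c=r_ce^{j\theta_c}$ with all $r_c>0$.*

*Proof.* By Lemma 4 we may assume that any two distinct ports are linked. Renumber so that $\mu=|\theta_1|=\max_c|\theta_c|$. If $\mu<\pi/2$, then $Z+Z^H>0$ and we are done. So let $\mu\ge\pi/2$, which forces $A_{11}\equiv0$.

Invert every port $c\neq1$ with $S_{1c}\equiv0$. Afterwards $S_{1c}\not\equiv0$ for all $c\ne1$. Let

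$$K=\{b:A_{1b}\equiv0\},$$

and let $L$ be its complement. Note that $1\in K$. The skew-Hermitian part of the identity $\partial Y_{ab}/\partial z_c=-Y_{ac}Y_{cb}$, taken at positive $z$, is

$$\partial A_{ab}/\partial z_c=-S_{ac}A_{cb}-A_{ac}S_{cb}. \tag{4}$$

For $a=1$, $b\in K$ and $c\in K\setminus\{1\}$, this reads $S_{1c}A_{cb}\equiv0$. Therefore the whole principal submatrix $A_K$ vanishes identically. Distinct ports of $K$ are then transformer-linked, so their angles lie in an interval of length less than $\pi$.

*Case 1: $L$ is empty.* Then $Y(I)$ is Hermitian, and by (2) it is an orthogonal projection $\Pi$. Each solution of (1) has the form $(\Pi d,\Pi d-d)$, so $u^Hy=0$. If also $y=Zu$, then $\sum_cz_c|u_c|^2=0$. The $z_c$ lie in an open half plane bounded by a line through $0$, so $u=0$.

*Case 2: $L$ is not empty.* Each $c\in L$ has both kinds of link to port 1, so $|\theta_c|+\mu<\pi$. Choose $\psi$ with $\max_{c\in L}|\theta_c|<\psi<\pi-\mu$. Then $\psi<\pi/2$, and for $c\in L$ we can write $z_c=\xi_ce^{j\psi}+\eta_ce^{-j\psi}$ with $\xi_c,\eta_c>0$.

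Choose $\epsilon>0$ so small that the numbers $z_b-\epsilon$, $b\in K$, are nonzero and have arguments in a subinterval of $(\psi-\pi,\pi-\psi)$ of length less than $\pi$. Let $Z^0(\lambda)$ be diagonal, with entries $\epsilon$ on $K$ and $\xi_c\lambda+\eta_c/\lambda$ on $L$. These entries have positive real part for $\lambda\in\mathbb C_+$.

Suppose $(E+FZ)u=0$ with $u\ne0$. With $Z^0=Z^0(e^{j\psi})$, we have $u=-Y(Z^0)(Z-Z^0)u$. Since $Z-Z^0$ vanishes on $L$, the vector $w=(Z_K-\epsilon I)u_K$ is nonzero, and

$$\sum_{b\in K}\overline{(z_b-\epsilon)}\,|u_b|^2=w^Hu_K=-f(e^{j\psi}),\qquad f(\lambda):=w^HY_K(Z^0(\lambda))\,w. \tag{5}$$

By (2), $\mathrm{Re}\,f\ge0$ on $\mathbb C_+$. Since $A_K\equiv0$, the function $f$ is real on $(0,\infty)$. By Lemma 3, $-f(e^{j\psi})$ is zero or has principal argument of modulus at least $\pi-\psi$. The left side of (5) is nonzero and has argument of modulus less than $\pi-\psi$. This is a contradiction. ∎

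The next lemma shows that, in a real interconnection, opening and shorting the other ports reduces a link to an ideal transformer or an ideal gyrator.

**Lemma 6.** *Consider a scalar interconnection.*

*(i) Suppose it has a hybrid form whose principal minors of odd order all vanish, as is always the case for real $E,F$. Then no port is gyrator-linked to itself. If $a\ne b$ are transformer-linked (gyrator-linked, respectively), then there is a set $B$ of other ports with the following property. The terms of $p$ in which the variables other than $z_a,z_b$ occur exactly as $z^B$ add up to*

$$\kappa z^B(z_a+\rho z_b)\qquad\big(\kappa z^B(z_az_b+\rho),\text{ respectively}\big),\qquad\kappa\ne0,\ \rho>0 .$$

*(ii) Suppose it has no such hybrid form, and any two distinct ports are linked. Then for each port $a$ there is a hybrid form with $J_{aa}\ne0$.*

*Proof.* (i) The conclusions are invariant under inversion, so let

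$$p=\det(J+Z)=\sum_P\det J_P\;z^{P^c}.$$

By assumption, $p(-z)=(-1)^np(z)$. Hence $Y_{cc}=\partial\log p/\partial z_c$ is odd, and $A_{cc}\equiv0$.

For $P$ disjoint from $\{a,b\}$, write $Pa$ for $P$ with $a$ appended, and let $B(P)$ be the complement of $P\cup\{a,b\}$. Cramer's rule gives

$$p\,Y_{ab}=\sum_P\pm\det J_{Pa,Pb}\;z^{B(P)} .$$

The terms with $|P|$ odd make up $pS_{ab}$, and those with $|P|$ even make up $pA_{ab}$. So the link provides a set $P$ of the corresponding parity with $\det J_{Pa,Pb}\ne0$. For $B=B(P)$, the terms in question are

$$z^B\big(\det J_{Pab}+z_a\det J_{Pb}+z_b\det J_{Pa}+z_az_b\det J_P\big).$$

The Desnanot–Jacobi identity and $J^H=-J$ give

$$\det J_{Pa}\det J_{Pb}-\det J_P\det J_{Pab}=(-1)^{|P|+1}\,|\det J_{Pa,Pb}|^2 .$$

The two principal minors of odd order vanish, and the two of even order are real. The identity shows that the latter have a positive product. This proves (i).

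(ii) If $J_P$ is nonsingular, inverting the ports in $P$ gives a new hybrid form. On the complement of $P$, it equals the Schur complement of $J_P$ in $J$.

Take $P$ of odd size with $\det J_P\ne0$. If $J$ has zero diagonal, then $J_P$ has a nonzero off-diagonal entry $J_{cc'}$, and $J_{\{c,c'\}}$ is nonsingular. Inverting $c$ and $c'$ gives a nonzero principal minor of order $|P|-2$. Repeating this, we reach a hybrid form with a nonzero diagonal entry.

The graph of the nonzero off-diagonal entries of $J$ is connected, since otherwise $Y$ would be block diagonal. If $J_{aa}=0$, take a shortest path $a,\dots,c',c$ from $a$ to a port $c$ with $J_{cc}\ne0$, and invert $c$. The new diagonal entry at $c'$ is $-J_{c'c}J_{cc'}/J_{cc}\ne0$. The path from $a$ to $c'$ survives, because $c'$ is its only vertex adjacent to $c$. Induction on the length of the path proves (ii). ∎

In the situation of Lemma 6(i), put $|z_b|=1$, $|z_c|=t$ for $c\in B$, and $|z_c|=1/t$ for the remaining $c\neq a$. Every other monomial in the variables different from $z_a,z_b$ has modulus at most $|z^B|/t$. So for large $t$, the equation $p(z)=0$ has the solution

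$$z_a=-\rho\,z_b^{\pm1}\,(1+o(1)),\qquad t\to\infty. \tag{6}$$

The sign is $+$ for a transformer link and $-$ for a gyrator link. The error term is continuous in the arguments of the $z_c$, $c\ne a$, and tends to zero uniformly in them.

**Lemma 7.** *In a scalar interconnection, let $\theta:[0,1]\to\mathbb R^n$ be continuous with $\theta(0)=0$. Suppose one of the moduli in Lemma 5 exceeds $\pi$ at $\theta(1)$. Then, for $(E,F)$ or for $(\overline E,\overline F)$, the polynomial $p$ vanishes at a point $z_c=r_ce^{j\theta_c(\tau)}$ with $\tau\in(0,1)$ and all $r_c>0$.*

*Proof.* Let $a,b$ be the offending pair. By Lemma 4 we may restrict to their equivalence class.

Suppose Lemma 6(i) applies. Then $a\neq b$. Give each $z_c$, $c\ne a$, the argument $\theta_c(\tau)$. For large $t$, the root (6) has a continuous argument $\pi\pm\theta_b(\tau)+\delta(\tau)$ with $\delta$ uniformly small. The function $|\theta_a\mp\theta_b-\delta|$ is less than $\pi$ at $\tau=0$ and greater than $\pi$ at $\tau=1$. At a point where it equals $\pi$, the root has argument $\theta_a(\tau)$ modulo $2\pi$.

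Otherwise Lemma 6(ii) applies. One of the two ports, say $a$, has $|\theta_a(1)|>\pi/2$. Pass to a hybrid form with $J_{aa}\ne0$, and put $z_c=te^{j\theta_c(\tau)}$ for $c\ne a$. As $t\to\infty$, the root $z_a$ of $p$ tends to $-J_{aa}$, uniformly in $\tau$. This number is purely imaginary. After conjugating $E$ and $F$ if necessary, its argument $\pm\pi/2$ lies strictly between $\theta_a(0)$ and $\theta_a(1)$. The intermediate value theorem applies as before. ∎

*Proof of Theorem 1.* (i) Let $Z=T^H\mathrm{diag}(e^{j\theta_c})T$, and regard $(E_T,F_T)$ as a scalar interconnection. For positive $z$ we have $T^H\mathrm{diag}(z)T\in\mathcal P_{\mathbb F}$. By (3), a link between two ports therefore implies a link of the same kind between their components. If $\mathbb F=\mathbb R$, no port is gyrator-linked to itself. So the hypotheses of Lemma 5 hold, and $p(Z)\ne0$.

(ii) Let $a,b$ be an offending pair of ports, in components $k,l$. If $\mathbb F=\mathbb C$ and $k=l$, we may take $a=b$. Choose $Z^0\in\mathcal P_{\mathbb F}$ at which the relevant block $S_{kl}$ or $A_{kl}$ is nonzero. Put $T=O(Z^0)^{1/2}$ with $O\in\mathcal T_{\mathbb F}$ unitary. By (3), the corresponding block of $S_T(I)$ or $A_T(I)$ is nonzero.

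We can choose $O$ so that the $(a,b)$ entry is nonzero. If $k\ne l$, a permutation suffices. If $k=l$ and $\mathbb F=\mathbb R$, the block is real skew-symmetric and a permutation again suffices. If $k=l$ and $\mathbb F=\mathbb C$, diagonalize the block.

The ports $a,b$ now have the required link in the scalar interconnection $(E_T,F_T)$. Its conjugate is $(E_{\overline T},F_{\overline T})$. Lemma 7 and (3) give the result. ∎

The following example shows that Theorem 1(i) is not a multiplier theorem in disguise.

**Example 3.** Join three scalar components by the circulator

$$y=-Ju,\qquad J=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

Each pair of distinct ports has both links, so $\Psi_{\mathbb R}(\theta)=\max_{a\ne b}(|\theta_a|+|\theta_b|)$. Theorem 1(i) covers, for instance, $\theta=(2\pi/3,0,0)$.

A block diagonal multiplier for these phases consists of forms

$$\xi_a|u_a|^2+\eta_a|y_a|^2+\mathrm{Re}(\nu_a\overline u_ay_a),\qquad a=1,2,3,$$

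each nonnegative for $y_a=re^{j\theta_a}u_a$ and all $r>0$, whose sum is nonpositive for $y=-Ju$. Letting $r\to0$ and $r\to\infty$ gives $\xi_a,\eta_a\ge0$. Testing the sum on coordinate vectors $u$ then gives $\xi_a=\eta_a=0$. The sum is now a semidefinite form in $u$ with zero diagonal, so it vanishes. This means $\nu_a=\overline\nu_b$ for $a\ne b$, so all $\nu_a$ equal one real number $\nu$. Finally, $\nu\cos\theta_a\ge0$ for all $a$ forces $\nu=0$. Only the zero multiplier exists, and it certifies nothing.

## 3 Necessity of the Pairwise Condition for Symmetric Systems

Let $G_k(s)=G_k^T(s)$ be real rational $m_k\times m_k$ matrices with $\det G_k\not\equiv0$. They need not be proper, stable or sectorial. Write $G=\mathrm{diag}(G_1,\dots,G_N)=VU^{-1}$ with block diagonal, right coprime polynomial matrices $U,V$.

For $T\in\mathcal T_{\mathbb R}$, consider the network formed by (1) and $y=T^TGTu$. In a circuit, $T_k$ is an ideal transformer at the terminals of component $k$. For a scalar component, it amounts to an arbitrary positive gain. The *natural frequencies* of the network are the zeros of

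$$\det(E_TU+F_TV).$$

Away from the poles of $G$, they are the zeros of $p(T^TG(s)T)$. The network is *semi-stable* if this determinant does not vanish anywhere in $\mathbb C_+$.

We call $G_k$ *minimum-phase sectorial* if it is analytic and sectorial at every point of $\mathbb C_+$ and $G_k(1)>0$. Its phases are then taken continuous on $\mathbb C_+$ and zero on $(0,\infty)$. The numbers $e^{2j\phi_i}$ are the eigenvalues of $\overline{G_k(s)}^{\,-1}G_k(s)$. Hence the phases have limits at each $j\omega$ that is neither a pole nor a zero, and these limits define the phase response. Let $\phi(G(s))\in\mathbb R^n$ collect the phases of all components.

**Theorem 2.** *Let the real lossless interconnection be connected, and let the $G_k$ be symmetric and real rational with $\det G_k\not\equiv0$. The network is semi-stable for all $T\in\mathcal T_{\mathbb R}$ if and only if, after possibly replacing $G$ by $-G$, both of the following hold:*

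*(a) every $G_k$ is minimum-phase sectorial;*

*(b) $\Psi_{\mathbb R}(\phi(G(j\omega)))\le\pi$ for every $\omega>0$ such that $j\omega$ is neither a pole nor a zero of $G$.*

Written out, with all phases evaluated at $j\omega$, condition (b) requires

$$\begin{aligned}
&\overline\phi(G_k)-\underline\phi(G_l)\le\pi&&\text{if }k\ne l\text{ are transformer-linked},\\
&\overline\phi(G_k)+\overline\phi(G_l)\le\pi,\quad-\underline\phi(G_k)-\underline\phi(G_l)\le\pi&&\text{if }k\ne l\text{ are gyrator-linked},\\
&\phi_1(G_k)+\phi_2(G_k)\le\pi,\quad-\phi_{m_k-1}(G_k)-\phi_{m_k}(G_k)\le\pi&&\text{if }k\text{ is gyrator-linked to itself}.
\end{aligned}\tag{7}$$

One more lemma is needed to obtain sectoriality.

**Lemma 8.** *Let $R(s)$ be symmetric and rational, with $R(\sigma)>0$ for some $\sigma>0$. Suppose that $v^TRv$ has no zero or pole in $\mathbb C_+$ for every real $v\ne0$. Then $R$ is analytic and sectorial throughout $\mathbb C_+$.*

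*Proof.* Analyticity follows by polarization. Since $\mathbb C_+$ is simply connected, there is a jointly continuous argument $\vartheta(v,s)$ of $v^TR(s)v$ with $\vartheta(v,\sigma)=0$.

Fix $s$. As $v$ runs over the unit circle of a real plane, $v^TR(s)v$ traces an ellipse, possibly degenerate. It avoids $0$, and its winding number about $0$ is zero because $\vartheta$ is single-valued. So its convex hull avoids $0$, and any two values of $\vartheta(\cdot,s)$ differ by less than $\pi$. By compactness, there is $\gamma$ with $\mathrm{Re}(e^{-j\gamma}v^TR(s)v)>0$ for all real $v\ne0$. The entrywise real part of a symmetric matrix is its Hermitian part. Hence $R(s)$ is sectorial. ∎

*Proof of Theorem 2.* Replacing $(F,G)$ by $(-F,-G)$ leaves the natural frequencies unchanged. It replaces $Y(Z)$ by $-Y(-Z)$, so it also preserves the links. The common sign is therefore immaterial.

*Sufficiency.* By conjugation, (7) also holds for negative frequencies. Fix $s_0\in\mathbb C_+$, and let $\ell(s)$ be one of the left sides in (7), evaluated at $s$.

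For a real matrix $X$ of full column rank, $\det(X^TG_kX)$ is rational without zeros or poles in $\mathbb C_+$. Its argument, normalized to vanish at $s=1$, is bounded and harmonic. By Lemma 2, this argument lies between $\underline\phi(G_k)$ and $\overline\phi(G_k)$ if $X$ has one column. If $X$ has two columns, it lies between the sum of the two smallest and the sum of the two largest phases. By Lemma 1, each of these bounds is attained at $s_0$ by a suitable real $X$.

Hence there is a bounded harmonic function $h\le\ell$ with $h(s_0)=\ell(s_0)$ and $h(1)=0$. Its upper limit is at most $\pi$ at all but finitely many boundary points. The maximum principle for bounded harmonic functions gives $h\le\pi$, and then $h<\pi$ because $h(1)=0$. Thus $\Psi_{\mathbb R}(\phi(G(s_0)))<\pi$. By Theorem 1(i), $s_0$ is not a natural frequency for any $T$.

*Necessity.* Suppose the network is semi-stable for all $T$. Take distinct components $k,l$. As in the proof of Theorem 1(ii), there is $T^0\in\mathcal T_{\mathbb R}$ such that a port $a$ of $k$ and a port $b$ of $l$ are linked in the scalar interconnection $(E_{T^0},F_{T^0})$.

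*Step 1: signs.* Choose $\sigma>0$ that is neither a pole nor a zero of $G$. By Sylvester's law of inertia, $p_{T^0}(z)\ne0$ for every real $z$ whose signs within each component match the inertia of that component at $\sigma$. Suppose $G_k(\sigma)$ and $G_l(\sigma)$ had eigenvalues of opposite signs. Assign these signs to $a$ and $b$. The root (6) is then real and has sign opposite to $z_b$, a contradiction. Since $k\neq l$ were arbitrary, all eigenvalues of $G(\sigma)$ have the same sign. We may assume $G(\sigma)>0$.

*Step 2: sectoriality.* Let $z^B$ be any monomial of $p_{T^0}$ with nonzero coefficient $\kappa$. Let $\Pi$ be the coordinate projection onto $B$, and put $\Lambda_t=t\Pi+t^{-1}(I-\Pi)$. Take $T=M\Lambda_tT^0$ with $M\in\mathcal T_{\mathbb R}$ arbitrary. As $t\to\infty$,

$$t^{-n}\det(E_TU+F_TV)\to\kappa\det\big((I-\Pi)M^{-1}U+\Pi M^TV\big)=\frac{\kappa}{\det M}\prod_{i=1}^N\chi_i(X_i).$$

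Here $X_i$ consists of the columns of $M_i$ indexed by $B$, and

$$\chi_i(X)=\det U_i\,\det(X^TG_iX).$$

Each $\chi_i(X_i)$ is a polynomial, being a constant multiple of the determinant of one diagonal block above. It is nonzero at $\sigma$. By Hurwitz's theorem, it has no zero in $\mathbb C_+$.

By Lemma 6(i), $p_{T^0}$ has two monomials whose index sets differ exactly at $a$ and $b$. So there is an integer $r$, $0\le r<m_k$, such that $\chi_k(X)$ has no zero in $\mathbb C_+$ for every real $X$ of full column rank with $r$ or $r+1$ columns.

Fix such an $X$ with $r+1$ columns, and let $R=(X^TG_kX)^{-1}$. Given a real $v\ne0$, choose a real nonsingular $C$ such that $C^Tv$ is the last coordinate vector. Cramer's rule gives

$$v^TRv=\chi_k(X')/\chi_k(XC),$$

where $X'$ consists of the first $r$ columns of $XC$. By Lemma 8, $R$ is analytic and sectorial on $\mathbb C_+$, and hence so is $X^TG_kX$. Every real $x\ne0$ is a column of some such $X$. So $x^TG_kx$ has no zero or pole in $\mathbb C_+$, and Lemma 8 applies to $G_k$. On $(0,\infty)$, the matrix $G_k$ is real symmetric and nonsingular, so it stays positive definite. This proves (a).

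*Step 3: phases.* If (b) fails, then $\Psi_{\mathbb R}(\phi(G(s_1)))>\pi$ at some $s_1\in\mathbb C_+$. Apply Theorem 1(ii) to $\theta(\tau)=\phi(G(s(\tau)))$, where $s(\tau)$ is the segment from $1$ to $s_1$. We obtain $\tau$ and $Z\in\mathcal Z_{\mathbb R}(\theta(\tau))$ with $p(Z)=0$. By Lemma 1, $Z=T^TG(s(\tau))T$ for some $T\in\mathcal T_{\mathbb R}$. Then $s(\tau)\in\mathbb C_+$ is a natural frequency, a contradiction. ∎

**Remark 1.** For the feedback loop, (7) is the small phase condition in nonstrict form. Theorem 2 then gives a variant of the converse in [1] in which the only uncertainty is a constant congruence. For a Kirchhoff network on a 2-connected graph, (7) says that at each frequency all phases of all components lie in one interval of length $\pi$. For diffusive coupling on a connected graph, it imposes the small phase condition between every agent and every edge controller. It also bounds by $\pi$ the phase spread among the agents and among the controllers. In the last two cases, the condition does not depend on the graph.

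**Remark 2.** The last line of (7) involves the two largest phases of a component. The same sum governs the real angular stability radius of a symmetric matrix [10].

We now turn to asymptotic stability under phase-bounded uncertainty. Let $\alpha_k<\beta_k$ be continuous real functions on $[0,\infty]$, with $\alpha_k<0<\beta_k$ at $\omega=0$ and $\omega=\infty$. Let $\mathcal C(\alpha_k,\beta_k)$ consist of all $H_k\in\mathcal{RH}_\infty^{m_k\times m_k}$ that are sectorial on the closed right half plane including $\infty$, have $H_k(0)+H_k^T(0)>0$, and satisfy

$$\alpha_k(\omega)<\underline\phi(H_k(j\omega))\le\overline\phi(H_k(j\omega))<\beta_k(\omega),\qquad\omega\in[0,\infty].$$

The phases are continuous on the closed half plane and lie in $(-\pi/2,\pi/2)$ at $s=0$. Let $\mathcal C_s(\alpha_k,\beta_k)$ be the subset of symmetric systems. With $H=\mathrm{diag}(H_1,\dots,H_N)$, the network is *stable* if $(E+FH)^{-1}\in\mathcal{RH}_\infty^{n\times n}$.

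**Theorem 3.** *For any real lossless interconnection, the network is stable for all $H_k\in\mathcal C_s(\alpha_k,\beta_k)$ if and only if the following hold on $[0,\infty]$, with links taken over $\mathbb R$:*

$$\begin{aligned}
&\beta_k-\alpha_l\le\pi&&\text{if }k\ne l\text{ are transformer-linked},\\
&\beta_k+\beta_l\le\pi,\quad\alpha_k+\alpha_l\ge-\pi&&\text{if }k,l\text{ are gyrator-linked, including }k=l.
\end{aligned}\tag{8}$$

*Proof.* *Sufficiency.* The extreme phases of $H_k(s)$ are the maximum and minimum over $x\ne0$ of the harmonic functions $\arg x^HH_k(s)x$. Hence each of

$$\overline\phi(H_k)-\underline\phi(H_l),\qquad\overline\phi(H_k)+\overline\phi(H_l),\qquad-\underline\phi(H_k)-\underline\phi(H_l)$$

attains its maximum over the closed half plane on the extended imaginary axis. For the pairs in (8), the relevant maxima are less than $\pi$. By Theorem 1(i), $E+FH(s)$ is nonsingular on the closed half plane, including $\infty$.

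*Necessity.* Suppose (8) fails. By continuity, it fails at some $\omega_0\in(0,\infty)$. Choose continuous functions $\vartheta_k$ on $[0,\infty]$, vanishing at $0$ and $\infty$, with $\alpha_k<\vartheta_k<\beta_k$. Give every port of component $k$ the angle $\vartheta_k$. We can choose the values at $\omega_0$ so that $\Psi_{\mathbb R}>\pi$ there.

Under $\zeta=(1-s)/(1+s)$, each $\vartheta_k$ extends to a continuous odd function on the unit circle. By Fejér's theorem, it is uniformly close to $\mathrm{Im}\,f_k(\zeta)$ for a real polynomial $f_k$. A Taylor polynomial of $e^{f_k(\zeta)}$ of high degree then gives a scalar $h_k(s)$ with $h_k,h_k^{-1}\in\mathcal{RH}_\infty$, $h_k(0)>0$, and phase uniformly close to $\vartheta_k$. All our inequalities are strict, so we may assume $\vartheta_k(\omega)=\arg h_k(j\omega)$.

Apply Theorem 1(ii) along $[0,\omega_0]$. It gives $\omega_1\in(0,\omega_0)$ and real positive definite matrices $Q_k$ such that

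$$p\big(\mathrm{diag}(h_1(j\omega_1)Q_1,\dots,h_N(j\omega_1)Q_N)\big)=0. \tag{9}$$

The systems $H_k=h_kQ_k$ belong to $\mathcal C_s(\alpha_k,\beta_k)$, and the resulting network is not stable. ∎

## 4 Discussions on the Pairwise Condition for Asymmetric Systems

In Examples 1 and 2, the links over $\mathbb R$ and over $\mathbb C$ agree. In general, however, the symmetry of the components cannot be dropped.

**Example 4.** Let $m_1=2$ and $m_2=1$. Index the ports by $1,2,3$ and impose

$$u_3=u_1,\qquad y_1+y_3=-u_2,\qquad y_2=u_1 .$$

This interconnection is lossless. If $Z_1$ is symmetric with zero phases, Theorem 1(i) shows that $p\ne0$ for every scalar $Z_2\ne0$ with $|\arg Z_2|<\pi$. For $0<t<1$, the asymmetric matrix

$$Z_1=\begin{bmatrix}1&jt\\-jt&1\end{bmatrix}$$

also has zero phases. Yet $p$ is then proportional to $1+Z_2+(1+jt)^2$. It vanishes at $Z_2=t^2-2-2jt$, whose argument lies in $(-\pi,-\pi/2)$.

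The exact condition for asymmetric components is obtained by changing the field.

**Theorem 4.** *For any real lossless interconnection, the network is stable for all $H_k\in\mathcal C(\alpha_k,\beta_k)$ if and only if (8) holds with links taken over $\mathbb C$.*

*Suppose in addition that the interconnection is connected and some component is gyrator-linked to itself, over $\mathbb R$ or over $\mathbb C$. Then this condition is equivalent to the passivity bounds $-\pi/2\le\alpha_k$ and $\beta_k\le\pi/2$ for every $k$.*

The proof uses the positive definite, finite nonzero frequency case of the phase interpolation problem posed in [1].

**Lemma 9.** *Let $Q$ be complex positive definite, $\omega_1\in(0,\infty)$ and $\epsilon>0$. There is $W\in\mathcal{RH}_\infty$ with $W(j\omega_1)=Q$ that is sectorial, with phases in $(-\epsilon,\epsilon)$, on the closed right half plane including $\infty$.*

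*Proof.* For a positive integer $q$, define

$$g(s)=\frac1{c_q}\sum_{i=0}^q\frac{(-1)^i}{2i+1}\Big(\frac{s-\omega_1}{s+\omega_1}\Big)^{2i+1},\qquad c_q=\sum_{i=0}^q\frac1{2i+1}.$$

Then $g\in\mathcal{RH}_\infty$, $g(j\omega_1)=j$, and $|g|\le1$ on the closed half plane. On the imaginary axis, $c_q\,\mathrm{Re}\,g$ is a Fourier partial sum of a square wave. These partial sums are uniformly bounded and $c_q\to\infty$. So $\mathrm{Re}\,g\to0$ uniformly on the closed half plane as $q\to\infty$.

Write $Q=Q_R+jQ_I$ with $Q_R$ real symmetric and $Q_I$ real skew-symmetric, and put $W=Q_R+gQ_I$. The Hermitian part of $W$ is $Q_R+j(\mathrm{Im}\,g)Q_I$. This is a convex combination of $Q$ and $\overline Q$, so it is at least $\lambda_{\min}(Q)I$. The skew-Hermitian part $(\mathrm{Re}\,g)Q_I$ tends to zero uniformly. Any large $q$ works. ∎

*Proof of Theorem 4.* Repeat the proof of Theorem 3 with $\mathbb F=\mathbb C$. Sufficiency is unchanged. In the necessity part, (9) now holds with complex positive definite $Q_k$. Let $W_k$ interpolate $Q_k$ at $j\omega_1$ as in Lemma 9, with $\epsilon$ smaller than the distance from $\vartheta_k$ to both of its bounds. Then $H_k=h_kW_k$ belongs to $\mathcal C(\alpha_k,\beta_k)$, and the network is not stable.

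For the second statement, let $k$ be gyrator-linked to itself and let $l\ne k$. Since $\mathcal P_{\mathbb R}\subset\mathcal P_{\mathbb C}$, the link exists over $\mathbb C$. At a generic $Z^0\in\mathcal P_{\mathbb C}$, both $A_{kk}$ and $Y_{kl}$ are nonzero. Put $T=O(Z^0)^{1/2}$ with a generic unitary $O\in\mathcal T_{\mathbb C}$. By (3), in the scalar interconnection $(E_T,F_T)$, some port $a$ of $k$ is gyrator-linked to itself and is linked to a port $b$ of $l$.

Lemma 6(i) cannot apply to their equivalence class. By Lemma 6(ii), this class has a hybrid form with $J_{bb}\ne0$. As its other variables tend to $+\infty$, the entry $Y_{bb}$ tends to $1/(z_b+J_{bb})$, which is not real for $z_b>0$. Hence $b$ is gyrator-linked to itself, and so is component $l$ over $\mathbb C$.

Thus (8) contains the passivity bounds for every component. These bounds imply all the other inequalities in (8). ∎

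## 5 Conclusion

For a fixed static lossless interconnection with unrestricted component gains, the exact phase condition is decided by pairs of components. Transformer links bound phase differences, and gyrator links bound phase sums. For symmetric components of full normal rank in a connected interconnection, semi-stability under constant real congruences forces both sectoriality and the pairwise condition. For minimum-phase components with open continuous phase bounds, pairwise inequalities characterize robust stability, and symmetry determines the field over which the links are computed. Interconnections that contain lossy or dynamic parts of known gain are not covered by the necessity results. There the admissible phases can depend on the numerical values of those parts.
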